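# A Short Proof of the Guarantees for Online Platt Scaling with Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Ramdas (2023) run Foster's hedging algorithm inside each bin of an online Platt scaling forecaster. Their main theorem says that the resulting method, HOPS, is calibrated on adversarial data and loses little sharpness. We derive both claims from one second-moment inequality for a pair of adjacent bins. The proof takes about a page and uses no outside result. It also improves the sharpness loss from $O(\epsilon+\log T/(\epsilon^2T))$ to $O(\epsilon^2+1/(\epsilon^2T))$. A small change extends the original theorem to adaptive adversaries. Finally, we treat the version of Foster's algorithm printed in Gupta and Ramdas's appendix, which omits the bin counts from the hedging probabilities. For that version the sharpness claim holds, but the calibration claim needs an extra factor of order $\sqrt{\log T}$.

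## 1. Introduction

Forecasts $p_t\in[0,1]$ of outcomes $y_t\in\{0,1\}$ are called calibrated if, among the rounds with forecast near $p$, the frequency of ones is near $p$. A randomized forecaster can achieve this on every outcome sequence (Foster and Vohra, 1998). A useful forecaster should also be *sharp*: it should separate the rounds with outcome 1 from those with outcome 0.

One way to get both properties is to sort the rounds into bins by the forecast of an informative expert, and run a calibration algorithm in each bin. This construction is due to Kuleshov and Ermon (2017), and is also central to the calibeating framework of Foster and Hart (2023). Gupta and Ramdas (2023, henceforth GR23) take online Platt scaling (OPS) as the expert and the algorithm of Foster (1999, henceforth F99) as the subroutine. They call the combination HOPS. Their main result, Theorem 3.2, concerns its sharpness (SHP) and calibration error (CE) with bins of width $\epsilon$. For any fixed sequences of $T$ outcomes and OPS forecasts, it states that

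$$\mathbb E\big[\mathrm{SHP}(p^{\rm HOPS}_{1:T})\big]\ \ge\ \mathrm{SHP}(p^{\rm OPS}_{1:T})-\Big(\epsilon+\frac{\log T+1}{\epsilon^2T}\Big),\tag{1}$$

$$\mathbb E\big[\mathrm{CE}(p^{\rm HOPS}_{1:T})\big]\ \le\ \frac\epsilon2+2\sqrt{\frac1{\epsilon^2T}}.\tag{2}$$

GR23 prove the two bounds separately. For (1), they adapt a theorem of Foster and Hart through a case analysis, and invoke a comparison between online and offline refinement scores. For (2), they invoke a reduction to Blackwell approachability and a finite-sample approachability theorem. This suggests a first question.

> (Q1) Do both bounds follow from a single elementary estimate?

The two arguments also use different hedging probabilities. Foster's rule, to which the approachability argument applies, weights the error of each bin by how often that bin was used. The description in Appendix C of GR23 omits these weights, and their proof of (1) computes with the unweighted probabilities. So there is a second question.

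> (Q2) For which hedging probabilities do both bounds hold?

We answer (Q1) affirmatively for Foster's rule. For (Q2), we show that the unweighted rule satisfies (1) but can violate (2). The theorem must therefore be read with Foster's weights.

### 1.1 Hedging is local

The usual analysis of hedging bounds a sum of squared errors over all bins, by making the linear term in its increment vanish. This idea goes back to Blackwell (1956). It underlies F99, the regret matching of Hart and Mas-Colell (2000), and the forecast hedging of Foster and Hart (2021).

We observe that in F99 the cancellation happens *separately at each boundary between bins*. The errors at a boundary are therefore controlled by the number of visits to the two bins that share it. This is what sharpness requires. An error is costly when its bin is far from the average outcome, but every visit to such a bin also contributes a negative quadratic term, and these terms pay for the error. We have not seen this local form of the argument elsewhere.

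Section 2 defines the forecaster, Section 3 states its guarantees, and Section 4 treats the unweighted rule. The complete proof of (1) and (2) is Appendix A.1.

## 2. Hedging on top of an expert forecaster

Nothing about OPS is used below, so $p^{\rm OPS}_{1:T}$ may be any sequence in $[0,1]$. GR23 assert their theorem in the same generality (see their Appendix B).

### 2.1 Sharpness and calibration error

Let $m=1/\epsilon$ be an integer. The bins are $B_1=[0,\epsilon),\dots,B_m=[1-\epsilon,1]$, with mid-points $\mu_b=(b-\frac12)\epsilon$. Given forecasts $p_{1:T}$, let $N_b$ count the rounds with $p_t\in B_b$. Let $\widehat y_b$ and $\widehat p_b$ be the average outcome and average forecast on those rounds. With empty bins contributing zero,

$$\mathrm{SHP}(p_{1:T})=\frac1T\sum_bN_b\,\widehat y_b^{\,2},\qquad \mathrm{CE}(p_{1:T})=\frac1T\sum_bN_b\,|\widehat p_b-\widehat y_b|.$$

We write $\Lambda=\mathrm{SHP}(p^{\rm OPS}_{1:T})-\mathrm{SHP}(p^{\rm HOPS}_{1:T})$ for the loss of sharpness, and $\mathrm{CE}$ for $\mathrm{CE}(p^{\rm HOPS}_{1:T})$.

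### 2.2 The F99 and HOPS forecasters

F99 forecasts only mid-points. Let $n_b$ be the number of times it has forecast $\mu_b$ so far, and $s_b$ the sum of the outcomes on those rounds. The *excess* and *deficit* of bin $b$ are

$$e_b=\big(s_b-n_b\,b\epsilon\big)^+,\qquad d_b=\big(n_b(b-1)\epsilon-s_b\big)^+,$$

where $x^+=\max(x,0)$. Note that $e_bd_b=0$ and $d_1=e_m=0$.

> **One round of F99.**
>
> (A) If some bin $b$ has $e_b=d_b=0$, forecast $\mu_b$.
>
> (B) Otherwise, choose $k$ with $e_k>0$ and $d_{k+1}>0$, and *hedge at $k$*: forecast $\mu_k$ with probability $d_{k+1}/(e_k+d_{k+1})$, and $\mu_{k+1}$ with the remaining probability.

If (A) fails, then $e_1>0$ and $d_m>0$, so the first bin with a positive deficit can serve as $k+1$. Ties may be broken in any way that depends on the past.

HOPS keeps $m$ copies of F99. When $p_t^{\rm OPS}\in B_i$, copy $i$ makes the forecast and is the only copy updated.

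## 3. Guarantees for HOPS

### 3.1 Arbitrary fixed sequences

**Theorem 1.** *For all $m,T\ge1$ and all sequences $y_{1:T}$ and $p^{\rm OPS}_{1:T}$,*

$$\mathbb E[\Lambda]\le\frac{5\epsilon^2}2+\frac4{\epsilon^2T},\qquad \mathbb E[\mathrm{CE}]\le\frac\epsilon2+\sqrt{\frac2{\epsilon^2T}}.$$

*Moreover, (1) and (2) hold.*

The proof is in Appendix A.1. The single choice $\epsilon=\Theta(T^{-1/4})$ gives calibration error $O(T^{-1/4})$ and sharpness loss $O(T^{-1/2})$. The best sharpness rate available from (1) is $\widetilde O(T^{-1/3})$.

Kuleshov and Ermon (2017) also derive accuracy from calibration. They use the total calibration error of each copy, which leads to a $1/\sqrt T$ term where the local estimate gives $1/T$. Foster and Hart (2023) obtain an $\epsilon^2$ term, together with a logarithmic term, for a different hedging rule.

Other forecasters achieve better trade-offs than HOPS. Okoroafor et al. (2024) use approachability, Chen et al. (2026) combine a swap-regret reduction with expert aggregation, and Hu et al. (2026) use simultaneous approachability and quadratic tests. Those results concern different algorithms and do not imply (1) and (2) for HOPS.

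### 3.2 Adaptive adversaries

An adaptive adversary chooses $p_t^{\rm OPS}$ knowing the past. It then chooses $y_t$ knowing also the distribution of $p_t^{\rm HOPS}$, but not the draw. Both sharpness values are now random.

**Theorem 2.** *Against any adaptive adversary, the calibration bound of Theorem 1 holds, and*

$$\mathbb E[\Lambda]\le\frac{5\epsilon^2}2+\frac{5/2+\log(1+\epsilon^2T)}{\epsilon^2T}.$$

*Moreover, (1) holds with expectations on both sides.*

The proof, in Appendix A.2, changes only the last estimate in the sharpness argument.

## 4. Hedging without the bin counts

Call a forecaster *unweighted HOPS* if, in the probabilities of step (B), it replaces $e_k$ and $d_{k+1}$ by $e_k/n_k$ and $d_{k+1}/n_{k+1}$. This is the rule printed in Appendix C of GR23, which also allows arbitrary tie-breaking.

**Theorem 3.** *(a) Against any adaptive adversary, unweighted HOPS satisfies*

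$$\mathbb E[\Lambda]\le\epsilon+\frac{\log T+1}{\epsilon^2T},\qquad \mathbb E[\mathrm{CE}]\le\frac\epsilon2+\sqrt{\frac{\log T+1}{\epsilon^2T}}.$$

*(b) Let $\epsilon=1/4$ and let the expert be constant. There is an absolute constant $c>0$ such that, for arbitrarily large $T$, some fixed outcome sequence and some tie-breaking rule give unweighted HOPS*

$$\mathbb E[\mathrm{CE}]\ge\frac\epsilon2+c\sqrt{\frac{\log T}T}.$$

The proof is in Appendix A.3. Part (a) gives a short proof of (1) for the printed rule. Part (b) shows that (2) is false for that rule, and that the calibration bound in (a) has the right dependence on $T$.

## 5. Summary

Both guarantees for HOPS follow from a second-moment bound at each bin boundary. Summing the bounds gives calibration. Weighting them by squared distance from the average outcome gives sharpness.

One question about the unweighted rule remains. Our counterexample breaks ties according to the round number. We do not know whether the logarithm is also needed on fixed sequences when ties always go to the lowest index.

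## Appendix A. Proofs

The quantities $n_b,s_b,e_b,d_b$ belong to a copy $i$, which we suppress from the notation. Indices range over $1\le i,b\le m$ and $1\le k\le m-1$. When analyzing a single round, we use the values before that round and condition on the past, on $p_t^{\rm OPS}$ and on $y_t$. Otherwise we use the values at time $T$.

### A.1 Proof of Theorem 1

**Lemma 4 (Adjacent-bins lemma).** *For every copy and every $k$, even against an adaptive adversary,*

$$\mathbb E\big[e_k^2+d_{k+1}^2\big]\le\mathbb E\big[n_k+n_{k+1}\big].$$

*Proof.* Consider a round of this copy with forecast $p$, and put $u=y_t-k\epsilon\in[-1,1]$. If $p=\mu_k$, then $e_k$ becomes at most $(e_k+u)^+$. If $p=\mu_{k+1}$, then $d_{k+1}$ becomes at most $(d_{k+1}-u)^+$. Hence $e_k^2+d_{k+1}^2-n_k-n_{k+1}$ increases by at most $2u\xi$, where

$$\xi=e_k\mathbf 1\{p=\mu_k\}-d_{k+1}\mathbf 1\{p=\mu_{k+1}\}.$$

A bin with a positive excess is forecast only as the lower bin of a hedge, and a bin with a positive deficit only as the upper bin. So $\xi=0$ unless the round hedges at $k$, and in that case the probabilities in (B) give $\xi$ mean zero. Sum over the rounds. ∎

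**Calibration.** The number $s_b-e_b+d_b$ is the point of $[n_b(b-1)\epsilon,\ n_bb\epsilon]$ nearest to $s_b$. Therefore

$$\big|(s_b-n_b\mu_b)-(e_b-d_b)\big|\le n_b\epsilon/2,\tag{3}$$

and the triangle inequality gives

$$T\cdot\mathrm{CE}\le\sum_{i,b}|s_b-n_b\mu_b|\le\frac{\epsilon T}2+\sum_{i,b}|e_b-d_b|.\tag{4}$$

By Lemma 4, $\sum_{i,b}(e_b-d_b)^2=\sum_{i,k}(e_k^2+d_{k+1}^2)$ has expectation at most $2T$. By Cauchy–Schwarz, the last sum in (4) has expectation at most $\sqrt{2m^2T}$. This is the calibration bound, and it implies (2).

**Sharpness.** Let $q$ be the average outcome over all rounds of copy $i$ (zero if there are none), and put $\Delta_b=q-\mu_b$. From the definition of sharpness and $\widehat y_b^{\,2}\ge2\mu_b\widehat y_b-\mu_b^2$,

$$T\cdot\mathrm{SHP}(p^{\rm OPS}_{1:T})=\sum_{i,b}(2qs_b-q^2n_b),\qquad T\cdot\mathrm{SHP}(p^{\rm HOPS}_{1:T})\ge\sum_{i,b}(2\mu_bs_b-\mu_b^2n_b).$$

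The summands differ by $2\Delta_b(s_b-n_b\mu_b)-n_b\Delta_b^2$. So (3) gives

$$T\Lambda\le\sum_{i,b}\Big[2\Delta_b(e_b-d_b)+n_b\big(\epsilon|\Delta_b|-\Delta_b^2\big)\Big].\tag{5}$$

We regroup this sum by adjacent pairs. Let $w_k\le1$ be the diameter of $\{q,\mu_k,\mu_{k+1}\}$, with $w_0=w_m=0$, and let $M_k=\max(e_k,d_{k+1})$. Since $w_k=\Delta_k^++(-\Delta_{k+1})^+$,

$$\Delta_ke_k-\Delta_{k+1}d_{k+1}\le w_kM_k.$$

Since $(|\Delta_b|-2\epsilon)^2\ge0$ and $w_{b-1},w_b\le|\Delta_b|+\epsilon$,

$$\epsilon|\Delta_b|-\Delta_b^2\ \le\ \tfrac52\epsilon^2-\tfrac12(|\Delta_b|+\epsilon)^2\ \le\ \tfrac52\epsilon^2-\tfrac14(w_{b-1}^2+w_b^2).$$

Substituting both estimates in (5),

$$T\Lambda\le\tfrac52\epsilon^2T+\sum_{i,k}\Big[2w_kM_k-\tfrac14w_k^2(n_k+n_{k+1})\Big].\tag{6}$$

Now $2w_kM_k\le4+\frac14w_k^2M_k^2$, and $w_k$ is not random because the sequences are fixed. By Lemma 4, each bracket in (6) has expectation at most 4. There are fewer than $m^2$ brackets, which proves the sharpness bound.

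**Deduction of (1).** Every sharpness value lies in $[\bar y^2,\bar y]$, where $\bar y$ is the overall average outcome. Thus $\Lambda\le1/4$. This gives (1) when $m\le2$, and also when $m\ge3$ and $T\le20$. In the remaining case, $m\ge3$ and $T\ge21$, we have $\frac52\epsilon^2\le\epsilon$ and $4\le\log T+1$. ∎

### A.2 Proof of Theorem 2

The calibration argument is unchanged, and (6) holds on every sample path. Since $w_k$ is now random, we bound the brackets in (6) uniformly over $w_k\in[0,1]$. Fix $i$ and $k$, and put

$$\sigma=\tfrac12-k\epsilon,\qquad \Psi=(e_k-\sigma)^2+(d_{k+1}+\sigma)^2,\qquad \nu=n_k+n_{k+1}+2.$$

Take $u$ and $\xi$ as in Lemma 4, and note that $(u-\sigma)^2=(y_t-\frac12)^2=\frac14$. If $\mu_k$ is forecast, the new excess $e_k'$ lies between $0$ and $e_k+u$. By convexity,

$$(e_k'-\sigma)^2\le\sigma^2+(e_k+u-\sigma)^2=(e_k-\sigma)^2+2ue_k+\tfrac14.$$

If $\mu_{k+1}$ is forecast, the same calculation applies with $(d_{k+1},-u,-\sigma)$ in place of $(e_k,u,\sigma)$. In both cases $\nu$ increases by 1 and $\Psi$ by at most $2u\xi+\frac14$. Otherwise neither changes.

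Since $\frac1{\nu+1}\le\log\frac{\nu+1}\nu$, the quantity $4\Psi/\nu-\log(\nu/2)$ increases by at most $8u\xi/(\nu+1)$, which has mean zero. Its initial value is $4\sigma^2\le1$, so

$$\mathbb E[4\Psi/\nu]\le1+\mathbb E[\log(\nu/2)].$$

From $M_k\le\sqrt\Psi+\frac12$ we get $2w_kM_k\le4\Psi/\nu+\frac14w_k^2\nu+1$. Each bracket in (6) is therefore at most $4\Psi/\nu+\frac32$, and has expectation at most $\frac52+\mathbb E[\log(\nu/2)]$.

The numbers $\nu/2-1$ sum to at most $T$ over all $(i,k)$. Padding with zeros to $m^2$ terms and using concavity gives $\sum_{i,k}\log(\nu/2)\le m^2\log(1+T/m^2)$. This proves the stated bound.

For (1), we may again assume $m\ge3$ and $T\ge21$. Then $1+\epsilon^2T\le(\frac1{21}+\frac19)T<e^{-3/2}T$, so $\frac52+\log(1+\epsilon^2T)\le\log T+1$. ∎

### A.3 Proof of Theorem 3

**Part (a).** We use Welford's (1962) variance update, as Foster and Hart (2023) do. Let $W=\sum_{i,b}(e_b-d_b)^2/n_b$, with $0/0=0$.

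Suppose $\mu_b$ is forecast in some round. Write $n=n_b$ and $\delta=(e_b-d_b)/n$. Let $\pi$ be the point of the closure of $B_b$ nearest to $s_b/n$ (take $\pi=\mu_b$ if $n=0$), and put $u=y_t-\pi$. The new value of $|e_b-d_b|$ is at most $|n\delta+u|$. So $W$ increases by at most

$$\frac{(n\delta+u)^2}{n+1}-n\delta^2=2\delta u-\delta^2+\frac{(u-\delta)^2}{n+1}\le2\delta u+\frac1{n+1},$$

where we used $\pi+\delta\in[0,1]$.

In step (A), $\delta=0$. In step (B), both candidate bins have $\pi=k\epsilon$, and the unweighted probabilities give $\delta$ mean zero. Summing the harmonic series for each $(i,b)$ yields $\mathbb E[W]\le m^2(\log T+1)$.

Inequalities (4) and (5) do not depend on the hedging probabilities. Since $2\Delta_b(e_b-d_b)-n_b\Delta_b^2\le(e_b-d_b)^2/n_b$, inequality (5) gives $\Lambda\le\epsilon+W/T$. By Cauchy–Schwarz, (4) gives $\mathrm{CE}\le\epsilon/2+\sqrt{W/T}$. Take expectations, using Jensen's inequality for the square root.

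**Part (b).** Only one copy is active. For large $n$, put $L=\lfloor\sqrt{n\log n/12}\rfloor$ and $D=\lfloor n^{1/3}\rfloor$. With exponents denoting repetition, the outcome sequence is

$$\underbrace{(0001)^n\,1}_{\text{bin }1}\ \ \underbrace{0}_{\text{bin }2}\ \ \underbrace{1}_{\text{bin }3}\ \ \underbrace{(1110)^n\,0}_{\text{bin }4}\ \ 0^D\ \ (1\,000\,1^9)^L,$$

so $T\sim8n$. Call each repetition of $1\,000\,1^9$ a *block*. In step (B), prefer $k=1$ in the first round of a block and $k=3$ in every other round. Resolve all remaining ties by lowest index.

The first $8n+4$ outcomes go to the indicated bins through step (A). They leave $e_1=d_4=\frac34$ and $d_2=e_3=\frac14$. From then on, let $J$ count the hedges that draw bin 2. Say that the run *fails* if bin 3 is drawn or $J$ exceeds $D/3$, and freeze $J$ at failure.

*Behavior before failure.* The $D$ zeros go to bin 4. By induction, each block starts with

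$$n_2=4J+1,\qquad s_2=J,\qquad d_2=\tfrac14,\qquad d_4=\tfrac34(D+1-3J)>0.$$

Indeed, the first round of the block hedges at 1, and there are two cases.

- If bin 1 is drawn, $e_1$ grows by $\frac34$. The other twelve outcomes go to bin 4, raising $d_4$ by $\frac94$ and then restoring it.
- If bin 2 is drawn, its average enters $[\frac14,\frac12]$. Step (A) gives it exactly the next three zeros, after which $d_2=\frac14$ again. The nine ones go to bin 4 and lower $d_4$ by $\frac94$.

*Failure is unlikely.* Before failure, $e_3/n_3=\frac14$, $d_4\le D+4$ and $n_4\ge4n$. So a hedge at 3 draws bin 3 with probability at most $(D+4)/n$. There are at most $D+12L$ such hedges, so their total probability of drawing bin 3 is $o(1)$.

A hedge at 1 has $e_1\le3L/4$ and $n_1\ge4n$. It therefore draws bin 2 with probability at most

$$\frac{e_1/n_1}{d_2/n_2}\le\frac{3L(4J+1)}{4n}.$$

Each block thus multiplies $\mathbb E[4J+1]$ by at most $1+3L/n$. At the end, $\mathbb E[4J+1]\le e^{3L^2/n}\le n^{1/4}$, and Markov's inequality gives $\Pr(J>D/3)=o(1)$.

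*The calibration error.* Let $Z=\sum_b\big(|s_b-n_b\mu_b|-n_b/8\big)$, whose final value is $T(\mathrm{CE}-\epsilon/2)$. Without failure, every bin ends with a positive excess or deficit. In that case

$$Z=\sum_b(e_b+d_b)\ge e_1\ge\tfrac34(L-D/3).$$

On every run, $Z$ is positive after the first $8n+4$ rounds and changes by at most 1 per round, so finally $Z\ge-(D+13L)$. Hence $\mathbb E[Z]\ge(\frac34-o(1))L$, which is of order $\sqrt{T\log T}$. ∎
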